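\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sT}{{\sf T}}
\newcommand{\normal}{{\sf N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{{\bm x}}
\newcommand{\bV}{{\bm V}}
\newcommand{\bW}{{\bm W}}
\newcommand{\bP}{{\bm P}}
\newcommand{\bD}{{\bm \Delta}}
\newcommand{\bTheta}{{\bm \Theta}}
\newcommand{\btheta}{{\bm \theta}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
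\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{A Landscape Dichotomy for Feature Learning:\\ Gradient Descent Learns Every Leap-Two Multi-Index Model\\ from $O(d)$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can fit a Gaussian multi-index model from a number of samples $n$ proportional to the dimension $d$, provided that its empirical risk can be minimized. Montanari and Wang ask whether gradient descent achieves the same sample size. We show that it does, for every model whose generative leap exponent is at most two. By known low-degree lower bounds, this is the entire class for which efficient learning from $O(d)$ samples is believed to be possible.

For any standard smooth activation, we construct two-layer networks of width independent of $d$, with a frozen second layer and a data-independent quadratic penalty, that have the following property. Once $n/d$ exceeds a constant, every approximate second-order stationary point of the empirical risk below its initial level spans the latent space and has nearly Bayes-optimal test error. Gradient descent with a constant step size and random initialization converges to such a point. With polynomially small noise, it reaches one in $O(\log^2 d)$ steps. No layer-wise schedule, restart or sample splitting is used. Conversely, if the leap exponent exceeds two, then every network in our setting, with any loss and any quadratic penalty, has local minima that miss part of the latent space.
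\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The ability to discover the few directions of the input that matter is a common explanation for the advantage of neural networks over kernel methods. Its standard mathematical form is the multi-index model. We are given $n$ independent samples
\begin{equation}\label{eq:model}
\bx_i\sim\normal(\bm 0,\bm I_d),\qquad y_i=h(\bTheta_*^\sT\bx_i,\xi_i),\qquad \xi_i\sim\normal(0,1),
\end{equation}
where $\bTheta_*\in\R^{d\times k}$ has orthonormal columns and $\xi_i$ is independent of $\bx_i$. The link $h$ and the latent dimension $k$ stay fixed as $d\to\infty$. We fit a two-layer network
\begin{equation}\label{eq:net}
f(\bx)=\sum_{j=1}^M a_j\,\sigma\big(b_j+\ip{\btheta_j}{\bar\bx}\big),\qquad \bar\bx:=(2,\bx)\in\R^{d+1},
\end{equation}
by running gradient descent (GD) on the vectors $\btheta_j$, with $(a_j,b_j)$ frozen. The constant coordinate of $\bar\bx$ provides a trainable bias.

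Montanari and Wang \cite{MW26} observe that a global minimizer of the empirical risk generalizes as soon as $n/d$ is a large constant. They identify as the central problem whether GD does as well, and whether it competes with other efficient algorithms. Their paper locates the value of $n/d$ at which the Hessian, after a bounded number of steps, acquires an informative negative direction. This describes the first instability of the dynamics. To learn the model, however, GD may have to leave many saddle points in succession, and it must avoid poor local minima along the way. Two questions arise.
\begin{enumerate}
\item[{\sf Q1.}] For which links can GD, on a network of bounded size, recover the \emph{whole} latent space and reach \emph{small test error} from $O(d)$ samples? Is this class smaller than the one accessible to general efficient algorithms?
\item[{\sf Q2.}] Can this success be explained by the geometry of the empirical risk, without following the trajectory?
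\end{enumerate}
We prove that GD succeeds on the whole class believed to be accessible to efficient algorithms. We also prove that this class is exactly the one on which the empirical risk can be made free of bad local minima.

\subsection{Main results: An informal overview}

Let $z=\bTheta_*^\sT\bx$. Call a subspace $S\subseteq\R^k$ \emph{closed} if revealing the label and the projection $P_Sz$ changes neither the mean nor the covariance of $P_S^\perp z$. At a closed subspace, no linear or spectral statistic points to a new direction. The model has \emph{generative leap at most two} if $\R^k$ is the only closed subspace. This class contains the hard directions of \cite{MW26} that have a finite spectral threshold, and also arbitrary staircases of such directions.

\begin{description}
\item[Leap at most two.] Fix an activation such as GeLU, softplus or $\tanh$, and an accuracy $\eps$. Encode the label by the one-hot vector of a fine partition of $\R$. There are a network \eqref{eq:net} and a penalty $\frac12\sum_{j,l}\Omega_{jl}\ip{\btheta_j}{\btheta_l}$, both independent of $n$, $d$ and the data, such that the following holds for $n\ge\delta_0d$. Every approximate second-order stationary point of the penalized empirical risk below its initial level spans the latent space up to error $\eps$, and has excess test error at most $\eps$. GD finds such a point (Theorems \ref{thm:main} and \ref{thm:dichotomy}$(a)$).
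\item[Leap at least three.] For every smooth network of bounded size, every loss and every such penalty, the empirical risk has local minima whose weights lie close to a fixed proper subspace of the latent space (Theorem \ref{thm:dichotomy}$(b)$).
\end{description}

The construction does not use the link $h$, except that a few scalar hyperparameters must be large or small enough. The penalty can be replaced by ordinary weight decay if the neurons are tied through a fixed matrix.

The main new ingredient is a landscape theorem (Theorem \ref{thm:landscape}). We choose the frozen weights so that the network computes a \emph{random polynomial} of $m$ learned linear features, where $m$ is a large constant. At every point, the Hessian of the risk then contains a Wigner-like matrix whose variance measures how much first- and second-order structure remains in the residual. At a local minimum this variance must be small. Hence the learned subspace is closed, and the link is fitted on it.

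Our results are sharp in the class of models and in the order of the sample size. They do not identify the constant $\delta_0$, and they do not address the conjecture of \cite{MW26} that the Hessian threshold is the exact threshold for the dynamics.

\paragraph{Outline of the paper.} Section \ref{sec:results} contains the formal statements. Sections \ref{sec:conseq} and \ref{sec:examples} give consequences and examples. Section \ref{sec:outline} explains the proofs, and Section \ref{sec:discussion} lists open problems. Complete proofs are in the appendices.

\subsection{Related literature}

\paragraph{Optimal feature learning.} Iterated spectral methods learn polynomial links from a number of samples nearly linear in $d$ \cite{CM20}. The role of conditioning on directions that are already known was made systematic in \cite{TDD25,DIKZ25,DLB25}. Damian, Lee and Bruna \cite{DLB25} introduced the generative leap exponent $k_\star$. They proved that $d^{\max(1,k_\star/2)}$ samples suffice for a purpose-built sequential algorithm, and that this exponent is necessary for low-degree polynomials. Sharp spectral thresholds are studied in \cite{KMP26}. None of these algorithms trains a network.

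\paragraph{Feature learning in neural networks.} Earlier guarantees for multi-index models use more samples \cite{DLS22}, assume special structure \cite{ABM23,ZXDF26}, or give only weak recovery \cite{DTA24,ADK24}. Bietti, Bruna and Pillaud-Vivien \cite{BBP23} prove global convergence for general links, but for the population risk and with a nonparametric link refitted infinitely fast. For a single neuron and a truncated quadratic link, \cite{KJW26} proves that GD succeeds with $O(d)$ samples.

The closest result is that of Zhang, Wang, Fu and Lee \cite{ZWFL25}. They learn polynomial links from $d^{1+o(1)}$ samples by layer-wise training, with re-initialization and sample splitting. They assume that all latent directions are visible in a single spectral step, and they leave staircases open. We remove this assumption, the restriction to polynomials, the factor $d^{o(1)}$ and the training schedule. In exchange, we choose the second layer and the penalty. For single-step models, recovering the latent space needs no such choice (Proposition \ref{prop:plain}).

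\paragraph{Landscapes.} Overparametrization removes spurious local minima in quadratic problems \cite{BVB16,DL18}. Beyond degree two, the usual parametrizations can have such minima \cite{SS18,WWL20}. Our proof borrows four ideas.
\begin{itemize}
\item Tsikouras, Pantis, Mitliagkas and Tzamos \cite{TPMT25}, following \cite{MPG23}, showed that trainable biases force second-order stationary points of the population risk \emph{into} the latent space. We use their argument. Our main task is the reverse inclusion.
\item Subag \cite{Sub21} exploited the fact that the Hessian of a Gaussian polynomial has a semicircular spectrum at all points simultaneously.
\item Uniform convergence of gradients and Hessians was developed in \cite{MBM18} for $n\gtrsim d\log d$. We need a version without the logarithm.
\item The coupling that we use to leave saddle points is from \cite{JGN17}.
\end{itemize}

\subsection{Summary of notations}

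Objects whose size grows with $d$ are written in boldface. The symbol $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random vector. We write $s_k(\cdot)$ for the $k$-th largest singular value, $\spn(W)$ for the column space of $W$, and $P_S$, $P_S^\perp$ for the orthogonal projectors onto $S$, $S^\perp$. We set $\bP_\perp=\bm I_d-\bTheta_*\bTheta_*^\sT$. The space of symmetric tensors of order $p$ over $\mathcal U$ is $\Sym^p(\mathcal U)$, and $\Sym(\cdot)$ is the orthogonal projection onto symmetric tensors. Constants $c,C$ never depend on $n$ or $d$. ``With high probability'' means with probability tending to one as $d\to\infty$.

\section{Results}\label{sec:results}

\subsection{Problem setup and assumptions}

The trainable parameter is a matrix $\bV\in\R^{(d+1)\times m}$. Its first row is $\beta^\sT$ and its other rows form $\bW\in\R^{d\times m}$. The first layer outputs $v=\bV^\sT\bar\bx=2\beta+\bW^\sT\bx$. The factor $2$ makes biases cheaper than weights. We absorb the frozen part of the network and the loss into one function $L$, and define
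\begin{equation}\label{eq:risk}
\hF(\bV)=\frac1n\sum_{i=1}^nL(\bV^\sT\bar\bx_i;y_i)+\frac12\Tr(\bV\Omega\bV^\sT),\qquad F_d(\bV)=\E\,\hF(\bV).
\end{equation}

\begin{assumption}\label{ass:main}
The following hold, with $k,m,h,L,\Omega$ independent of $n,d$.
\begin{enumerate}[label=(\alph*)]
\item The data follow \eqref{eq:model}, with $h$ measurable.
\item $L:\R^m\times\R\to[0,\infty)$ is measurable and real analytic in $v$. Its derivatives in $v$ of orders $1,2,3$ are uniformly bounded, and $\E L(0;y)<\infty$.
\item $\Omega\in\R^{m\times m}$ is symmetric, with smallest eigenvalue $\lambda>0$.
\end{enumerate}
\end{assumption}

Ordinary weight decay is the case $\Omega=\lambda I$. We study the iteration
\begin{equation}\label{eq:gd}
\bV(t+1)=\bV(t)-\eta\nabla\hF(\bV(t))+\nu\,\bm\Xi(t),
\end{equation}
where the $\bm\Xi(t)$ have independent standard Gaussian entries. The case $\nu=0$ is plain GD.

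A point is a \emph{$\gamma$-SOSP} (second-order stationary point) of a function if the gradient there has norm at most $\gamma$ and the Hessian is at least $-\gamma I$. An \emph{SOSP} is a $0$-SOSP. Every local minimum is an SOSP.

The \emph{reduced risk} is the population risk of a learner who is told the latent space:
\begin{equation}\label{eq:reduced}
F(V)=\E L(V^\sT\bar z;y)+\tfrac12\Tr(V\Omega V^\sT),\qquad \bar z=(2,z),\quad V\in\R^{(k+1)\times m}.
\end{equation}
We again split $V$ into $\beta$ and $W\in\R^{k\times m}$. The map $\iota:(\beta,W)\mapsto(\beta,\bTheta_*W)$ is an isometry, and $F_d\circ\iota=F$.

\subsection{Preliminaries: Closed subspaces}

For a subspace $S\subseteq\R^k$, let $\mathcal P_p(S)$ be the polynomials of degree at most $p$ in $P_Sz$. Let $\mathcal Q_S$ be the mean-zero elements of $\mathcal P_2(S^\perp)$. A \emph{label encoding} is a bounded measurable map $T:\R\to\R^K$.

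\begin{definition}\label{def:closed}
A subspace $S$ is \emph{closed} if $\E[q(z)\,|\,y,P_Sz]=0$ for all $q\in\mathcal Q_S$. It is \emph{$T$-closed} if $\E[T(y)q(z)\,|\,P_Sz]=0$ for all $q\in\mathcal Q_S$. The model has \emph{generative leap at most two} if $\R^k$ is the only closed subspace.
\end{definition}

\begin{remark}[Related definitions]\label{rem:leap}
Let $S$ be closed and let $\varphi$ be a square-integrable function of $(y,P_Sz)$. Then $\E[\varphi z]$ and the columns of $\E[\varphi\,(zz^\sT-I)]$ lie in $S$. To see this, take the inner product with $e\perp S$ and condition on $(y,P_Sz)$.

The exponent $k_\star$ of \cite{DLB25} is defined through an increasing sequence of subspaces, in which a step of order one or two adds vectors of this form. Such steps can never leave a closed subspace, and a step of higher order occurs exactly at a closed subspace. Hence Definition \ref{def:closed} is the condition $k_\star\le2$.
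\end{remark}

Let $T^{(N)}$ be the one-hot encoding for the partition of $\R$ into the dyadic intervals of length $2^{-N}$ in $[-N,N)$ and the complement of $[-N,N)$. The next lemma shows that finitely many moments decide closedness, for all subspaces at once.

\begin{lemma}\label{lem:noether}
\begin{enumerate}[label=(\alph*)]
\item For every encoding $T$ there is $p_0\ge3$ with the following property. If $\E[T(y)\phi(z)q(z)]=0$ for all $\phi\in\mathcal P_{p_0-2}(S)$ and $q\in\mathcal Q_S$, then $S$ is $T$-closed.
\item For all large $N$, every $T^{(N)}$-closed subspace is closed.
\end{enumerate}
\end{lemma}

\subsection{Result I: Reduction to the latent space}

Our first result holds for any architecture. It says that, with $O(d)$ samples, GD does as well as a second-order method applied to the reduced risk.

\begin{theorem}\label{thm:reduction}
Let Assumption \ref{ass:main} hold, and fix a level $\bar F>0$ and $\eps>0$. Let $\mathcal C$ be the set of SOSPs of $F$ with $F\le\bar F$, and let $\mathcal N$ be the set of matrices within distance $\eps$ of $\iota(\mathcal C)$. There are $\delta_0,\gamma,\eta_0>0$ such that, for $n\ge\delta_0d$, each of the following holds with high probability.
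\begin{enumerate}
\item[(a)] Every $\gamma$-SOSP of $\hF$ with $\hF\le\bar F+\gamma$ belongs to $\mathcal N$.
\end{enumerate}
Fix $\eta\in(0,\eta_0]$. Let $\bV(0)$ have a density, be independent of the data and the noise, and satisfy $F_d(\bV(0))\le\bar F$ with high probability.
\begin{enumerate}
\item[(b)] If $\nu=0$, then $\bV(t)$ converges to a point of $\mathcal N$.
\item[(c)] If $\nu=d^{-\kappa}$ for a fixed $\kappa\ge1$, then $\bV(t)\in\mathcal N$ for all but an $\eps$-fraction of the times $t<t_*$. Here $t_*=O(\log^2d)$ is deterministic.
\end{enumerate}
\end{theorem}

We say that a property of $\bV$ is \emph{attained} if $(a)$, $(b)$ and $(c)$ hold with $\mathcal N$ replaced by the set of matrices with that property, for some level $\bar F$ that bounds $F_d(\bV(0))$ with high probability.

\subsection{Result II: The landscape of a random polynomial head}

Theorem \ref{thm:reduction} leaves a finite-dimensional problem: to find a network whose reduced risk has no bad SOSP. Fix a degree $p\ge3$ and tensors $J=(J_1,\dots,J_K)$ in $\Sym^p(\R^{m+1})$. Define $G:\R^m\to\R^K$ and its reduced risk by
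\begin{equation}\label{eq:head}
G_c(v)=\ip{J_c}{\bar v^{\otimes p}},\quad \bar v=(1,v),\qquad
F_\lambda(V)=\frac12\big\|G(V^\sT\bar z)-T(y)\big\|_2^2+\frac\lambda2\|V\|^2 .
\end{equation}
For $w\in\R^m$ let $w^\circ=(0,w)$. For $A=(A_1,\dots,A_K)$ with $A_c\in\Sym^{p-2}(\R^{m+1})$, define a symmetric $m\times m$ matrix $B_J(A)$ by
\[
w^\sT B_J(A)\,w=\sum_{c=1}^K\ip{J_c}{A_c\otimes w^\circ\otimes w^\circ}.
\]

\begin{definition}\label{def:rich}
Let $D=K(k+1)^{p-1}$ and $m>D$. We call $J$ \emph{rich} if $B_J(A)$ has at least $D+1$ negative eigenvalues, for every subspace $\mathcal U\subset\R^{m+1}$ of dimension $k+1$ and every nonzero $A\in\Sym^{p-2}(\mathcal U)^K$.
\end{definition}

This condition does not involve the link function, and random tensors satisfy it.

\begin{lemma}\label{lem:rich}
The set of rich $J$ is open. If $J_c=m^{-1/2}\Sym(Z_c)$, where $Z_1,\dots,Z_K$ have independent $\normal(0,1)$ entries, then $J$ is rich with probability tending to one as $m\to\infty$ with $k,K,p$ fixed.
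\end{lemma}

Write $g=\E[T(y)|z]$ and $g_S=\E[T(y)|P_Sz]$. Let $\Pi_p$ be the $L^2$ projection onto polynomials of degree at most $p$, and let $\eps_p=\|g-\Pi_pg\|_2$. Note that $\eps_p\to0$ as $p\to\infty$.

\begin{theorem}\label{thm:landscape}
Let $T$ be any label encoding, let $p\ge p_0$, and let $J$ be rich. There is a compact set $\mathcal Z\subset\R^{(k+1)\times m}$ such that:
\begin{enumerate}[label=(\alph*)]
\item For each $V\in\mathcal Z$, the subspace $S=\spn(W)$ is $T$-closed and $G(V^\sT\bar z)=\Pi_pg_S$. In particular, $\|G(V^\sT\bar z)-g_S\|_2\le\eps_p$.
\item As $\lambda\to0$, we have $\sup\{\dist(V,\mathcal Z):V\text{ is an SOSP of }F_\lambda\}\to0$.
\end{enumerate}
\end{theorem}

Part $(b)$ covers all SOSPs, with no restriction on their norm or their risk. If $\R^k$ is the only $T$-closed subspace, then all of them are nearly global minimizers when $\lambda$ is small.

\subsection{Main results: Learning from linearly many samples}

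An activation $\sigma$ is \emph{admissible} if it is real analytic, it is not affine, and each of its derivatives of order at least one is bounded. GeLU, SiLU, softplus and $\tanh$ are admissible. We use the network \eqref{eq:net} with $a_j\in\R^K$ and $\bV=[\btheta_1,\dots,\btheta_M]$. The loss is $\ell_\tau(f(\bx)-T(y))$, where
\[
\ell_\tau(r)=\tau^{-2}\big(\sqrt{1+\tau^2\|r\|^2}-1\big)
\]
is a smoothed Huber loss. If $\sigma$ is bounded, the square loss may be used instead. The entries of $\bV(0)$ are independent $\normal(0,\varsigma^2/d)$.

\begin{theorem}\label{thm:main}
Consider any model \eqref{eq:model}, any label encoding $T$, any admissible $\sigma$ and any $\eps>0$. There are a width $M$, frozen weights $(a_j,b_j)_{j\le M}$, a matrix $\Omega\succ0$ and constants $\tau,\varsigma>0$, all independent of $n$, $d$ and $\bTheta_*$, for which the following property is attained:
\begin{equation}\label{eq:goal1}
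\E\big\|f(\bx)-\E[T(y)\,|\,P_Sz]\big\|^2<\eps\quad\text{for some $T$-closed subspace $S$.}
\end{equation}
Here the expectation is over a fresh sample. If $\R^k$ is the only $T$-closed subspace, then $S=\R^k$, and the attained property also includes
\begin{equation}\label{eq:goal2}
\|\bP_\perp\bW\|<\eps\, s_k(\bTheta_*^\sT\bW).
\end{equation}
The same conclusions hold with ordinary weight decay $\Omega=\lambda I$ and $\varsigma=1$ for a tied network, in which $\btheta_j=\bV u_j$ for fixed vectors $u_j\in\R^m$.
\end{theorem}

\begin{theorem}\label{thm:dichotomy}
Consider any model \eqref{eq:model}, and let $\eps>0$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that the generative leap is at most two. For all large $N$, Theorem \ref{thm:main} applies to $T=T^{(N)}$ with $S=\R^k$. If $\E y^2<\infty$, one can choose $N$, the network and a fixed vector $\mathsf y\in\R^K$ so that \eqref{eq:goal2} is attained together with
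\[
\E\big(\ip{\mathsf y}{f(\bx)}-\E[y|\bx]\big)^2<\eps .
\]
\item Otherwise, let $S\neq\R^k$ be closed. For all $L$ and $\Omega$ satisfying Assumption \ref{ass:main}, there is $\delta_0$ such that, for $n\ge\delta_0d$ and with high probability, $\hF$ has a local minimizer with $\hF\le F(0)+\eps$ and $\|P_S^\perp\bTheta_*^\sT\bW\|\le\eps$.
\end{enumerate}
\end{theorem}

\section{Consequences and discussion of main results}\label{sec:conseq}

\subsection{Optimality among efficient algorithms}

Suppose that $k_\star\ge3$ and $n=O(d^{k_\star/2-c})$ for some $c>0$. By \cite[Section 3]{DLB25}, polynomials of degree $O(\log^2d)$ cannot weakly distinguish the model from one whose label depends only on a proper closed subspace. If this evidence is accepted, Theorem \ref{thm:dichotomy}$(a)$ says that GD learns every multi-index model that any efficient algorithm learns from $O(d)$ samples. The noisy iteration costs $O(nd\log^2d)$ operations, which is nearly linear in the size of the data.

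\subsection{Interpretation of the mechanism}

In \cite{MW26}, the Hessian acts as a single spectral method, with a preprocessing function determined by the early dynamics. Here it acts as many spectral methods at once. Let $r$ be the residual. The proof of Theorem \ref{thm:landscape} shows that every SOSP satisfies
\[
\E\big[r\,\phi(v)\,\bar z\bar z^\sT\big]=O(\lambda)\qquad\text{for every polynomial $\phi$ of degree at most $p-2$.}
\]
Sequential algorithms such as that of \cite{DLB25} compute statistics of this kind one stage at a time. Gradient descent on a single fixed objective cannot stop until all of them are small.

\subsection{Free neurons with ordinary weight decay}

We couple the neurons, through $\Omega$ or by tying, in order to climb staircases and fit the link. If all latent directions are visible in one step, the most basic two-layer network already finds them.

\begin{proposition}\label{prop:plain}
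Let $\sigma$ be admissible and bounded, with $\sigma''(b_0)\neq0$. Use the square loss, $\Omega=\lambda I$, and
\[
f_c(\bx)=\sum_{j=1}^{M}\sigma\big(b_0+\ip{\btheta^+_{c,j}}{\bar\bx}\big)-\sum_{j=1}^{M}\sigma\big(b_0+\ip{\btheta^-_{c,j}}{\bar\bx}\big),\qquad c\le K.
\]
Suppose that the vectors $\E[T_c(y)z]$ and the columns of the matrices $\E[T_c(y)(zz^\sT-I)]$, $c\le K$, together span $\R^k$. If $\lambda$ is small, then $M$ is large, and then $\varsigma$ is small, property \eqref{eq:goal2} is attained for every $\eps>0$.
\end{proposition}

\section{Examples}\label{sec:examples}

\paragraph{Polynomials and ReLU networks.} Noiseless polynomial links and ReLU networks of any depth, with biases, have generative leap at most two \cite[Section 5]{DLB25}. Theorem \ref{thm:dichotomy}$(a)$ therefore applies to all of them. Phase retrieval, the running example of \cite{MW26}, is the simplest case.

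\paragraph{A staircase of hard directions.} Let $\psi(u)=\cos u-e^{-1/2}$. For a small constant $c>0$, let $y\in\{\pm1\}$ satisfy
\[
\E[y|z]=c\sum_{j=1}^k\psi(z_1)\cdots\psi(z_j).
\]
The link is even, so every direction is hard in the sense of \cite{MW26}. Since $\psi$ has mean zero, $\E[y(zz^\sT-I)]$ is a multiple of $e_1e_1^\sT$. The labels are binary, so no preprocessing reveals another direction, and the assumption of \cite{ZWFL25} fails when $k\ge2$.

On the other hand, $\E[y\,\psi(z_1)\cdots\psi(z_j)(zz^\sT-I)]e_{j+1}$ is a nonzero multiple of $e_{j+1}$ for $0\le j<k$. By Remark \ref{rem:leap} and induction, the only closed subspace is $\R^k$. So GD learns this model from $O(d)$ samples.

\paragraph{Parity.} For $y=\operatorname{sign}(z_1z_2z_3)$, the subspace $\{0\}$ is closed. By Theorem \ref{thm:dichotomy}$(b)$, every network in our setting has uninformative local minima.

\section{Outline of the proofs}\label{sec:outline}

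\subsection{Step 1: From the empirical risk to the reduced risk}

For $n\ge\delta_0d$, the empirical gradient and Hessian are uniformly close to their expectations. By Stein's identity, the gradient with respect to the weights outside the latent space is governed by the Hessian with respect to the bias. Since the bias is cheaper, those weights vanish at an SOSP.

The empirical Hessian has no dimension-free Lipschitz constant, so the usual bounds on escape times do not apply. We use instead that the population Hessian has a bounded number of distinct eigenvalues. It therefore has a spectral gap, and the gap yields an expanding cone.

\subsection{Step 2: The Hessian tests the residual}

In the reduced problem, $\bar v$ takes values in a subspace of dimension $k+1$. The positive semidefinite part of the Hessian then acts on only $D$ of the $m$ feature directions. In the other directions, the Hessian is $\lambda I$ plus a multiple of $B_J(A)$, where $A$ collects the moments of the residual. For fixed $A$, a large block of $B_J(A)$ is a Gaussian Wigner matrix of scale $\|A\|$. Its spectrum is atypical with probability $e^{-cm^2}$, while a net of the possible $A$ has only $e^{O(m\log m)}$ points. Hence $\|A\|=O(\lambda)$ at every SOSP.

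\subsection{Step 3: The weights stay bounded}

Step 2 is not enough, because the network might use a direction with a tiny weight and compensate with huge weights elsewhere. The moments $A$ would not see that direction. We exclude this by proving $\|V\|=O(1)$ at all SOSPs, uniformly as $\lambda\to0$. The proof combines Euler's identity with a term-by-term estimate in the singular basis of the weights. We can then pass to the limit $\lambda\to0$. Finally, finite differences of $\sigma$ turn the polynomial into a two-layer network.

\section{Discussions and conclusions}\label{sec:discussion}

At linear sample size, the models for which a network can have a benign landscape are exactly those of generative leap at most two, and GD learns all of them. Several problems remain open.
\begin{enumerate}
\item[$(i)$] Our constants come from compactness. It would be useful to bound $\delta_0$ and to compare it with the algorithmic threshold discussed in \cite{MW26}.
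\item[$(ii)$] Without noise, we prove convergence but give no rate.
\item[$(iii)$] We do not know whether free neurons with ordinary weight decay suffice for every staircase.
\end{enumerate}

\appendix

\section{Technical tools}

\subsection{Convergence of gradient descent}

\begin{lemma}[\cite{AMA05,LPP19}]\label{lem:gd}
Let $\Psi$ be a real analytic function on a Euclidean space, with bounded sublevel sets and $\|\nabla^2\Psi\|_{\rm op}\le\Lambda$. Let $0<\eta<1/\Lambda$. From every initial point, GD with step size $\eta$ decreases $\Psi$ and converges to a critical point. For Lebesgue-almost every initial point, the limit is an SOSP.
\end{lemma}

\subsection{Negative eigenvalues of Wigner matrices}

\begin{lemma}\label{lem:goe}
Let $X$ be a symmetric $N\times N$ matrix with independent entries $X_{ij}\sim\normal(0,(1+\delta_{ij})/N)$, $i\le j$. There is a universal $c>0$ such that, for large $N$, $X$ has at least $cN$ eigenvalues below $-1$ with probability at least $1-e^{-cN^2}$.
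\end{lemma}

\begin{proof}
Let $\psi(t)=\min(1,(-1-t)_+)$. The fraction of eigenvalues below $-1$ is at least $N^{-1}\Tr\psi(X)$. By the semicircle law, the mean of this quantity has a positive limit. By the Hoffman--Wielandt inequality, it is a $\sqrt2/N$-Lipschitz function of the standardized entries. Gaussian concentration gives the claim.
\end{proof}

\subsection{Uniform convergence at linear sample size}

\begin{lemma}\label{lem:unif}
Under Assumption \ref{ass:main}, there is a constant $\Lambda$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item The Hessian $\nabla^2F_d$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz, in operator norm. For $n\ge d$, with high probability, $\|\nabla^2\hF\|_{\rm op}\le\Lambda$ everywhere.
\item For all $R,\gamma>0$ there is $\delta_0$ such that, for $n\ge\delta_0d$, with high probability,
\[
\sup_{\|\bV\|\le R}\max\big\{|\hF-F_d|,\ \|\nabla\hF-\nabla F_d\|,\ \|\nabla^2\hF-\nabla^2F_d\|_{\rm op}\big\}\le\gamma .
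\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\|\bD\|=1$, the variable $\|\bD^\sT\bar\bx\|$ is sub-Gaussian with a universal constant. The standard bound on the norm of a Gaussian matrix gives, with high probability,
\begin{equation}\label{eq:gram}
\frac1n\sum_{i=1}^n\|\bD^\sT\bar\bx_i\|^2\le25\|\bD\|^2\qquad\text{for all }\bD.
\end{equation}
Together with the bounds on the derivatives of $L$, these two facts prove $(a)$.

For $(b)$, the penalty cancels. Let $\mathcal M_1$ be a $1/4$-net of the unit sphere and $\mathcal M_2$ a $\rho$-net of the ball of radius $R$. We can arrange that $|\mathcal M_1||\mathcal M_2|\le(9(1+2R/\rho))^{(d+1)m}$. For a threshold $B$, put
\[
Z_i(\bV,\bD)=\nabla^2L(\bV^\sT\bar\bx_i;y_i)[\bD^\sT\bar\bx_i,\bD^\sT\bar\bx_i],\qquad
Y_i(\bD)=\|\bD^\sT\bar\bx_i\|^2\,\bm 1\{\|\bD^\sT\bar\bx_i\|>B\}.
\]
For unit $\bD$, these variables are sub-exponential with bounded constants, and $\E Y_i\le C/B^2$. Moreover,
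\begin{equation}\label{eq:trunc}
|Z_i(\bV,\bD)-Z_i(\bV',\bD)|\le CB^2\|(\bV-\bV')^\sT\bar\bx_i\|+CY_i(\bD).
\end{equation}
Fix $s\in(0,1)$. If $\delta_0$ is large, Bernstein's inequality and a union bound show that, with high probability, the averages of $Z_i(\bV',\bD)$ and of $Y_i(\bD)$ are within $s$ of their means for all $\bV'\in\mathcal M_2$ and $\bD\in\mathcal M_1$. The norm of a symmetric operator is at most twice the maximum absolute value of its quadratic form on $\mathcal M_1$. So \eqref{eq:gram} and \eqref{eq:trunc} give
\[
\sup_{\|\bV\|\le R}\|\nabla^2\hF-\nabla^2F_d\|_{\rm op}\le C(B^2\rho+B^{-2}+s).
\]
The right side is arbitrarily small if we take $B$ large and then $\rho,s$ small.

The same net argument, applied to the sub-Gaussian variables $\ip{\nabla L(0;y_i)}{\bD^\sT\bar\bx_i}$, controls the gradient at $\bV=0$. The law of large numbers controls the value at $0$. Integrating along rays from $0$ completes the proof.
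\end{proof}

\subsection{Proof of Lemma \ref{lem:noether}}

Let $\varphi:\R\to\R$ be bounded and measurable, and let $j\ge0$. Consider the following equations in a matrix $Q\in\R^{k\times k}$:
\begin{equation}\label{eq:poly}
\E\big[\varphi(y)(Qz)^{\otimes j}\otimes(I-Q)z\big]=0,\qquad
\E\big[\varphi(y)(Qz)^{\otimes j}\otimes(I-Q)(zz^\sT-I)(I-Q)\big]=0 .
\end{equation}
They are polynomial in the entries of $Q$. By Hilbert's basis theorem, any family of such equations has the same solutions as a finite subfamily. Polynomials are dense in Gaussian $L^2$. Hence $Q=P_S$ solves \eqref{eq:poly} for all $j$ if and only if $\E[\varphi(y)q(z)|P_Sz]=0$ for all $q\in\mathcal Q_S$.

For $(a)$, take the family with $\varphi\in\{T_1,\dots,T_K\}$ and $j\ge0$. Choose $p_0-2$ larger than every $j$ in the finite subfamily.

For $(b)$, let $\varphi$ range over the indicators of dyadic intervals. These determine finite signed measures, so $P_S$ solves the whole family if and only if $S$ is closed. For large $N$, the indicators in the finite subfamily are linear combinations of the coordinates of $T^{(N)}$. \qed

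\section{Proof of Theorem \ref{thm:reduction}}

Set $R=\sqrt{2(\bar F+1)/\lambda}$ and $\eta_0=1/(2\Lambda)$. Since $L\ge0$, every point with $\hF\le\bar F+1$ or $F_d\le\bar F+1$ has norm at most $R$. We will choose $\gamma\le\min(1,\lambda/2)$ in the proof of $(a)$. Given $\gamma$, put
\[
N_0=(k+m+2)m,\qquad w=\frac{\gamma}{4(N_0+1)},\qquad \rho=\min\Big(1,\frac{w}{6\Lambda}\Big).
\]
We work on the event of Lemma \ref{lem:unif}, with radius $R+1$ and accuracy $w/6$. This fixes $\delta_0$. In particular, $\hF(\bV(0))\le\bar F+\gamma/2$ with high probability.

\subsection{Parts $(a)$ and $(b)$: Stationary points}

Let $\bV$ be a $\gamma$-SOSP of $\hF$ with $\hF\le\bar F+\gamma$. It is a $2\gamma$-SOSP of $F_d$ with $F_d\le\bar F+2\gamma$. Let $H=\E\nabla^2L(\bV^\sT\bar\bx;y)$ and $\bW_\perp=\bP_\perp\bW$. We follow the argument of \cite{TPMT25}. The vector $\bP_\perp\bx$ is Gaussian and independent of $(z,y)$. Stein's identity and direct differentiation give
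\[
\bP_\perp\nabla_{\bW}F_d=\bW_\perp(H+\Omega),\qquad \nabla^2_\beta F_d=4H+\Omega .
\]
The second identity implies $H+\Omega\succeq\frac34\Omega-\frac\gamma2I\succeq\frac\lambda2I$. The first then implies $\|\bW_\perp\|\le4\gamma/\lambda$.

Let $V=(\beta,\bTheta_*^\sT\bW)$, so that $\|\bV-\iota(V)\|\le4\gamma/\lambda$. By Lemma \ref{lem:unif}$(a)$, $V$ is a $C\gamma$-SOSP of $F$ with $F(V)\le\bar F+C\gamma$. Also $\|V\|\le R$. The function $F$ does not depend on $d$, and any limit of such points as $\gamma\to0$ belongs to $\mathcal C$. So we can choose $\gamma$ such that $\dist(V,\mathcal C)\le\eps/2$ and $4\gamma/\lambda\le\eps/2$. This proves $(a)$.

Part $(b)$ follows from $(a)$ and Lemma \ref{lem:gd}, applied conditionally on the data.

\subsection{Part $(c)$: Escape from saddle points}

Let $t_1=O(\log d)$ be the smallest integer with $(1+\eta w/2)^{t_1-1}\ge d^{\kappa+1}$. Divide time into blocks of length $t_1$. Let $t_*$ be the total length of the first $\lceil4\eta(\bar F+1)t_1/(\eps\rho^2)\rceil$ blocks.

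\paragraph{Step I. Most blocks are quiet.} Write $\bm s_t=\bV(t+1)-\bV(t)$ and $\bm\zeta_t=\nu\bm\Xi(t)$. Then $\nabla\hF(\bV(t))=(\bm\zeta_t-\bm s_t)/\eta$. Since $\Lambda\le1/(2\eta)$, Taylor's formula gives
\[
\hF(\bV(t+1))\le\hF(\bV(t))-\frac1{4\eta}\|\bm s_t\|^2+\frac1{2\eta}\|\bm\zeta_t\|^2 .
\]
We have $\E\sum_{t<t_*}\|\bm\zeta_t\|^2=O(d^{-1}\log^2d)$. Hence, with high probability, $\hF(\bV(t))\le\bar F+\gamma$ for all $t\le t_*$, and $\sum_{t<t_*}\|\bm s_t\|^2\le4\eta(\bar F+1)$.

Call a block \emph{quiet} if the sum of $\|\bm s_t\|^2$ over the block is at most $\rho^2/t_1$. All but an $\eps$-fraction of the blocks are quiet. In a quiet block, the iterates stay within $\rho$ of the first one, by Cauchy--Schwarz. Their gradients have norm at most $(\rho/\sqrt{t_1}+\|\bm\zeta_t\|)/\eta$, which is below $\gamma$ for large $d$.

\paragraph{Step II. A spectral gap.} For any $\bV$, let $\mathcal Y=\spn(\bTheta_*,\bW)$, which has dimension at most $k+m$. The component of $\bx$ orthogonal to $\mathcal Y$ is independent of $y$ and of the component in $\mathcal Y$. Therefore $\nabla^2F_d(\bV)$ preserves the space of matrices $\bD$ that have zero bias row and columns in $\mathcal Y^\perp$. It acts on this space by $\bD\mapsto\bD(H+\Omega)$. The orthogonal complement of the space has dimension at most $(k+m+1)m$. So $\nabla^2F_d(\bV)$ has at most $N_0$ distinct eigenvalues. It follows that some open interval $(-\mu-w,-\mu)\subseteq(-\gamma/4,0)$ contains no eigenvalue.

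\paragraph{Step III. Quiet blocks do not start at saddle points.} Suppose that a block starts at time $t_0$, at a point $\bV$ with $\|\bV\|\le R$, and that $\bm H_*=\nabla^2F_d(\bV)$ has an eigenvalue at most $-\gamma/4$. Let $\mathsf P\neq0$ be the spectral projector of $\bm H_*$ onto $(-\infty,-\mu-w]$. Let $\bm e$ be a unit vector in its range. On the ball of radius $\rho$ around $\bV$,
\begin{equation}\label{eq:osc}
\|\nabla^2\hF-\bm H_*\|_{\rm op}\le w/3 .
\end{equation}

Condition on the data, on the past, and on all the noise in the block except $\ip{\bm\zeta_{t_0}}{\bm e}\sim\normal(0,\nu^2)$. Consider two values of this variable that differ by $u$ and that both make the block quiet. Let $\bm D_j$ be the difference of the two trajectories at time $t_0+j$. Then $\bm D_1=u\bm e$. By \eqref{eq:osc}, for $1\le j<t_1$,
\[
\bm D_{j+1}=(\bm I-\eta\bm H_*+\bm E_j)\bm D_j,\qquad\|\bm E_j\|_{\rm op}\le\eta w/3 .
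\]
Suppose that $\|(\bm I-\mathsf P)\bm D_j\|\le\|\mathsf P\bm D_j\|$. Then $\|\bm E_j\bm D_j\|\le(\eta w/2)\|\mathsf P\bm D_j\|$. The eigenvalues of $\bm I-\eta\bm H_*$ are at least $1+\eta\mu+\eta w$ on the range of $\mathsf P$, and lie in $[1/2,1+\eta\mu]$ on its kernel. Hence
\[
\|\mathsf P\bm D_{j+1}\|\ \ge\ (1+\eta\mu+\eta w/2)\|\mathsf P\bm D_j\|\ \ge\ \|(\bm I-\mathsf P)\bm D_{j+1}\| .
\]
By induction, $|u|\,d^{\kappa+1}\le\|\bm D_{t_1}\|\le2\rho\le2$. The values that make the block quiet thus lie in an interval of length $2d^{-\kappa-1}$, which has probability at most $1/d$.

There are $O(\log d)$ blocks. So, with high probability, every quiet block starts at a point where $\nabla^2F_d\succ-(\gamma/4)\bm I$. The bound \eqref{eq:osc} holds around that point as well. With Step I, this shows that every iterate in a quiet block is a $\gamma$-SOSP of $\hF$ with $\hF\le\bar F+\gamma$. Part $(a)$ concludes the proof. \qed

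\section{Proofs of Lemma \ref{lem:rich} and Theorem \ref{thm:landscape}}

\subsection{Proof of Lemma \ref{lem:rich}: Random tensors are rich}

Let $\mathcal A$ be the set of all $A$ in Definition \ref{def:rich} with $\|A\|^2=\sum_c\|A_c\|^2=1$. Its elements have the form $A_c=Q^{\otimes(p-2)}A'_c$, where $Q\in\R^{(m+1)\times(k+1)}$ has orthonormal columns and $A'\in\Sym^{p-2}(\R^{k+1})^K$ has norm one. So $\mathcal A$ is compact. Let $\lambda_{D+1}$ denote the $(D+1)$-th smallest eigenvalue. Richness is equivalent to
\begin{equation}\label{eq:cJ}
c_J:=-\max_{A\in\mathcal A}\lambda_{D+1}\big(B_J(A)\big)>0,
\end{equation}
which is an open condition on $J$.

Now let $J$ be Gaussian. Fix $A\in\mathcal A$, with associated subspace $\mathcal U$. Put $m'=m-k-1$, and choose orthonormal $w_1,\dots,w_{m'}\in\R^m$ with $w_i^\circ\perp\mathcal U$. For each $c$, the tensors $\Sym(A_c\otimes w_i^\circ\otimes w_j^\circ)$ with $i\le j$ are mutually orthogonal. Each is an average of orthogonal tensors of norm $\|A_c\|$. The number of terms in the average is $p(p-1)$ if $i<j$, and $p(p-1)/2$ if $i=j$. Therefore the variables $w_i^\sT B_J(A)w_j$, $i\le j$, are independent centered Gaussians with variances
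\[
\frac{1+\delta_{ij}}{m\,p(p-1)} .
\]
By Lemma \ref{lem:goe} and the min-max principle, for large $m$,
\[
\mathbb P\Big(\lambda_{D+1}(B_J(A))>-\frac1{2p}\Big)\le e^{-cm^2}.
\]

The map $(Q,A')\mapsto A$ is $p$-Lipschitz, and its domain lies in a ball of radius $\sqrt{k+2}$ in dimension $O(m)$. So $\mathcal A$ has an $m^{-p-1}$-net with $e^{O(m\log m)}$ points. With probability tending to one, $\lambda_{D+1}\le-1/(2p)$ on the whole net. By Markov's inequality, also $\|J\|\le m^p$ with probability tending to one. Since $\|B_J(A)-B_J(\tilde A)\|_{\rm op}\le\|J\|\|A-\tilde A\|$, we obtain $c_J\ge1/(2p)-1/m>0$. \qed

\subsection{Proof of Theorem \ref{thm:landscape}}

Let $V$ be an SOSP of $F_\lambda$, with $\lambda\le1$. In this proof, constants depend on $k,K,p,J$ and $T$, but not on $\lambda$ or $V$. Write
\[
v=V^\sT\bar z,\qquad f=G(v),\qquad r=f-T(y),\qquad \omega=\|V\| .
\]
Let $\bar V\in\R^{(k+1)\times(m+1)}$ be $V$ with the column $(1/2,0,\dots,0)^\sT$ prepended, so that $\bar v=\bar V^\sT\bar z$. Take a singular value decomposition $\bar V=\sum_{i=0}^ks_i\,\mathsf e_i\mathsf u_i^\sT$. Here $(\mathsf e_i)$ is an orthonormal basis of $\R^{k+1}$, the $\mathsf u_i$ are orthonormal, and $0\le s_i\le1+\omega$. With $\zeta_i=\ip{\mathsf e_i}{\bar z}$,
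\[
\bar v=\sum_{i=0}^ks_i\zeta_i\mathsf u_i\ \in\ \mathcal U:=\spn(\mathsf u_0,\dots,\mathsf u_k).
\]

\paragraph{Step I. The moments of the residual are small.} Let $e\in\R^{k+1}$ and $w\in\R^m$ be unit vectors. The second derivative of $F_\lambda$ in the direction $ew^\sT$ is
\begin{equation}\label{eq:hess}
p^2\sum_c\E\Big[\ip e{\bar z}^2\ip{J_c}{\bar v^{\otimes(p-1)}\otimes w^\circ}^2\Big]+p(p-1)\,w^\sT B_J(A^e)w+\lambda ,
\end{equation}
where
\[
A^e_c=\E\big[r_c\ip e{\bar z}^2\,\bar v^{\otimes(p-2)}\big]\in\Sym^{p-2}(\mathcal U).
\]
The tensor $\bar v^{\otimes(p-1)}$ lies in $\mathcal U^{\otimes(p-1)}$. So the first term of \eqref{eq:hess} vanishes for all $w$ in a subspace of codimension at most $D$. By \eqref{eq:cJ}, that subspace contains a unit vector $w$ with $w^\sT B_J(A^e)w\le-c_J\|A^e\|$. Since \eqref{eq:hess} is nonnegative, $\|A^e\|\le C\lambda$. By polarization,
\begin{equation}\label{eq:tests}
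\Big\|\E\big[r_c\ip e{\bar z}\ip{e'}{\bar z}\,\bar v^{\otimes(p-2)}\big]\Big\|\le C\lambda\qquad\text{for all $c$ and all unit vectors }e,e'\in\R^{k+1}.
\end{equation}

\paragraph{Step II. The output is bounded.} Apply \eqref{eq:tests} with $e=\mathsf e_i$ and $e'=(1,0,\dots,0)$, for which $\ip{e'}{\bar z}=2$. This gives
\[
\big\|\E[r_c\bar v^{\otimes(p-1)}]\big\|\le\sum_is_i\big\|\E[r_c\zeta_i\bar v^{\otimes(p-2)}]\big\|\le C\lambda(1+\omega).
\]
Let $o=(1,0,\dots,0)\in\R^{m+1}$. Since $v^\circ=\bar v-o$, we have
\[
\ip{\nabla G_c(v)}{v}=pf_c-p\ip{J_c}{\bar v^{\otimes(p-1)}\otimes o}.
\]
The first-order condition $\ip{\nabla F_\lambda(V)}{V}=0$ therefore implies
\begin{equation}\label{eq:euler}
\big|\,p\,\E\ip rf+\lambda\omega^2\,\big|\le C\lambda(1+\omega).
\end{equation}
In particular, $p\,\E\ip rf\le\lambda(C(1+\omega)-\omega^2)\le C'$. Since $\E\ip rf\ge\|f\|_2^2-\|T(y)\|_2\|f\|_2$, we conclude that $\|f\|_2\le C$.

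\paragraph{Step III. The weights are bounded.} For $\alpha\in\{0,\dots,k\}^p$, put $s_\alpha=\prod_ls_{\alpha_l}$ and $\zeta_\alpha=\prod_l\zeta_{\alpha_l}$. Then
\[
f_c=\sum_\alpha\Phi_{c,\alpha}\zeta_\alpha,\qquad \Phi_{c,\alpha}=s_\alpha\ip{J_c}{\mathsf u_{\alpha_1}\otimes\dots\otimes\mathsf u_{\alpha_p}} .
\]
The numbers $\Phi_{c,\alpha}$ are the coordinates, in an orthonormal basis, of a symmetric tensor $\Phi_c$ with $f_c=\ip{\Phi_c}{\bar z^{\otimes p}}$. A homogeneous polynomial that vanishes at all points $(2,z)$ is zero. So $\Phi\mapsto\|\ip\Phi{\bar z^{\otimes p}}\|_2$ is a norm on $\Sym^p(\R^{k+1})$, and $\|\Phi_c\|\le C\|f_c\|_2\le C$. Together with the formula for $\Phi_{c,\alpha}$, this gives
\begin{equation}\label{eq:coef}
|\Phi_{c,\alpha}|\le C\min(1,s_\alpha).
\end{equation}

Order the entries of $\alpha$ so that $s_{\alpha_1}\le\dots\le s_{\alpha_p}$, and let $s'_\alpha=s_{\alpha_3}\cdots s_{\alpha_p}$. If $s_{\alpha_2}\le1$, then $s_\alpha\le s'_\alpha$. Otherwise $s'_\alpha\ge1$. In both cases, $\min(1,s_\alpha)\le s'_\alpha$.

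Now apply \eqref{eq:tests} with $e=\mathsf e_{\alpha_1}$ and $e'=\mathsf e_{\alpha_2}$, and take the inner product with $\mathsf u_{\alpha_3}\otimes\dots\otimes\mathsf u_{\alpha_p}$. We get $s'_\alpha|\E[r_c\zeta_\alpha]|\le C\lambda$. By \eqref{eq:coef},
\[
|\E\ip rf|\le\sum_{c,\alpha}|\Phi_{c,\alpha}|\,|\E[r_c\zeta_\alpha]|\le C\lambda .
\]
Substituting this into \eqref{eq:euler} gives $\omega^2\le C(1+\omega)$. Hence $\omega\le C_0$ for a constant $C_0$.

\paragraph{Step IV. The limit set.} Let $\mathcal Z$ be the set of all $V$ with $\|V\|\le C_0$ for which the left side of \eqref{eq:tests} vanishes for all $c,e,e'$. That expression is continuous in $V$, so $\mathcal Z$ is compact. By Steps I and III, every sequence of SOSPs with $\lambda\to0$ has a subsequence that converges to a point of $\mathcal Z$. This proves $(b)$.

Let $V\in\mathcal Z$ and $S=\spn(W)$. The coordinates of $\bar v$ span $\mathcal P_1(S)$, and the products $\ip e{\bar z}\ip{e'}{\bar z}$ span $\mathcal P_2(\R^k)$. Therefore
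\begin{equation}\label{eq:orth}
\E[r\,\phi(z)\,q(z)]=0\qquad\text{for all }\phi\in\mathcal P_{p-2}(S),\ q\in\mathcal P_2(\R^k).
\end{equation}
First take $q\in\mathcal Q_S$. It has mean zero and is independent of $f\phi$, so \eqref{eq:orth} becomes $\E[T(y)\phi q]=0$. By Lemma \ref{lem:noether}$(a)$, $S$ is $T$-closed.

Next take $q\in\mathcal P_2(S)$. Then \eqref{eq:orth} shows that $r$ is orthogonal to $\mathcal P_p(S)$. Since each $f_c$ belongs to $\mathcal P_p(S)$, $f$ is the projection of $T(y)$ onto this space. The operators $\Pi_p$ and $\E[\,\cdot\,|P_Sz]$ commute, because both are diagonal in a Hermite basis adapted to $S$. Hence $f=\Pi_pg_S$ and
\[
\|f-g_S\|_2=\big\|\E[\Pi_pg-g\,|\,P_Sz]\big\|_2\le\eps_p .
\]
This proves $(a)$. \qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:dichotomy} and Proposition \ref{prop:plain}}

\subsection{Proof of Theorem \ref{thm:main}}

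Consider a reduced network with output $f$ and weights $W$. Call it \emph{good} if $\|f-g_S\|_2^2<\eps$ for some $T$-closed $S$ and, in the case where $\R^k$ is the only $T$-closed subspace, $W$ has rank $k$. This is an open condition on the pair $(f,W)$, with $f\in L^2$.

Choose $p\ge p_0$ with $\eps_p^2<\eps$. By Lemma \ref{lem:rich}, choose $m$ and a rich $J$. By Theorem \ref{thm:landscape}$(a)$, every point of the compact set $\mathcal Z$ is good. By Theorem \ref{thm:landscape}$(b)$, we can fix $\lambda>0$ such that every SOSP of $F_\lambda$ is good.

\paragraph{Step I. From the polynomial to a tied network.} Tensor powers span $\Sym^p(\R^{m+1})$. So we can write $G(v)=\sum_i\mathsf a_i\ip{\bar u_i}{\bar v}^p$, a finite sum with $\mathsf a_i\in\R^K$. By adding terms with $\mathsf a_i=0$, we may assume that the $\bar u_i$ span $\R^{m+1}$.

An admissible $\sigma$ is not a polynomial, so $\sigma^{(p)}(b_0)\neq0$ for some $b_0$. For $\tau\in(0,1]$, set
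\[
\phi_\tau(u)=\frac1{\tau^p\sigma^{(p)}(b_0)}\sum_{l=0}^p(-1)^{p-l}\binom pl\sigma(b_0+l\tau u).
\]
The integral formula for finite differences gives $\phi_\tau(u)=u^p\chi(\tau u)$, where
\[
\chi(s)=\frac1{\sigma^{(p)}(b_0)}\int_{[0,1]^p}\sigma^{(p)}\big(b_0+s(t_1+\dots+t_p)\big)\,{\rm d}t .
\]
We have $\chi(0)=1$, and $\chi',\chi''$ are bounded. Hence $\phi_\tau(u)-u^p$ and its first two derivatives are at most $C\tau(1+|u|)^{p+1}$ in absolute value.

Define $G^\tau(v)=\sum_i\mathsf a_i\phi_\tau(\ip{\bar u_i}{\bar v})$. Expanding $\phi_\tau$, we get
\[
G^\tau(v)=\sum_{j=1}^Ma_j\sigma(b_j+\ip{u_j}{v}),
\]
where $U=[u_1,\dots,u_M]$ has rank $m$. This is the tied network. The function $L(v;y)=\ell_\tau(G^\tau(v)-T(y))$ satisfies Assumption \ref{ass:main}, and so does the square loss when $\sigma$ is bounded. Let $F^\tau$ and $F^\tau_d$ be the corresponding risks with $\Omega=\lambda I$.

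The loss satisfies $\ell_\tau(r)\le\|r\|^2/2$, $\|\nabla\ell_\tau(r)\|\le\|r\|$ and $0\preceq\nabla^2\ell_\tau\preceq I$. It converges locally in $C^2$ to $\|r\|^2/2$ as $\tau\to0$. With the bounds on $\phi_\tau$, this shows that the level
\[
\bar F:=1+\sup\big\{F^\tau_d(\bV):\ \|\bV\|^2\le2m,\ \tau\le1,\ d\ge k\big\}
\]
is finite.

We claim that, for small $\tau$, every SOSP of $F^\tau$ with $F^\tau\le\bar F$ is good. Otherwise, take such points that are not good, along a sequence $\tau\to0$. Their norms are at most $\sqrt{2\bar F/\lambda}$, so a subsequence converges. By dominated convergence, the gradients and Hessians converge to those of $F_\lambda$, and the outputs converge in $L^2$. The limit is an SOSP of $F_\lambda$, so it is good. This contradicts openness. We fix such a $\tau$.

\paragraph{Step II. From the tied network to free neurons.} Let $\mathsf R(\Theta)$, for $\Theta\in\R^{(k+1)\times M}$, be the unpenalized reduced risk of the network \eqref{eq:net} with the weights $(a_j,b_j)$ above. Its gradient is bounded, and $F^\tau(V)=\mathsf R(VU)+\frac\lambda2\|V\|^2$. For $s>0$, define
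\[
\Omega_s=\big(\lambda^{-1}U^\sT U+sI_M\big)^{-1}.
\]
A singular value decomposition of $U$ shows that $U\Omega_sU^\sT\preceq\lambda I$.

Take a sequence $s\to0$, and let $\Theta_s$ be SOSPs of $\mathsf R(\Theta)+\frac12\Tr(\Theta\Omega_s\Theta^\sT)$ with value at most $\bar F$. Put $V_s=-\lambda^{-1}\nabla\mathsf R(\Theta_s)U^\sT$. The first-order condition is $\Theta_s=-\nabla\mathsf R(\Theta_s)\Omega_s^{-1}$. It gives
\[
\Theta_s=V_sU-s\nabla\mathsf R(\Theta_s),\qquad \Tr(\Theta_s\Omega_s\Theta_s^\sT)\ge\lambda\|V_s\|^2 .
\]
The $V_s$ are bounded. Along a subsequence, $V_s\to V$ and $\Theta_s\to VU$. In the limit, $\nabla F^\tau(V)=\nabla\mathsf R(VU)U^\sT+\lambda V=0$ and $F^\tau(V)\le\bar F$.

For any $\Delta\in\R^{(k+1)\times m}$, the second-order condition in the direction $\Delta U$ gives
\[
\nabla^2\mathsf R(\Theta_s)[\Delta U,\Delta U]+\lambda\|\Delta\|^2\ge0 .
\]
Passing to the limit, $V$ is an SOSP of $F^\tau$, and so it is good. Since $U$ has rank $m$, the free network at $VU$ is good too. By openness, for small $s$, every SOSP of the free network with value at most $\bar F$ is good. We fix such an $s$ and set $\Omega=\Omega_s$.

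\paragraph{Step III. Conclusion.} For the tied network with $\varsigma=1$, we have $\|\bV(0)\|^2\le2m$ with high probability, so the initial risk is at most $\bar F$. For the free network, the risk at $0$ is at most $\bar F-1$, and $\|\bV(0)\|^2\le2M\varsigma^2$ with high probability. So the initial risk is at most $\bar F$ if $\varsigma$ is small.

In either case, the set $\mathcal C$ of Theorem \ref{thm:reduction} is compact and consists of good points. On $\mathcal C$, the continuous function $\inf_S\|f-g_S\|_2$, where $S$ ranges over $T$-closed subspaces, has maximum below $\sqrt\eps$. If $\R^k$ is the only $T$-closed subspace, $s_k(W)$ has a positive minimum on $\mathcal C$. The map $\bV\mapsto f\in L^2$ is Lipschitz, with a constant independent of $d$. Therefore \eqref{eq:goal1}, and \eqref{eq:goal2} where it is claimed, hold on a neighborhood of $\iota(\mathcal C)$ whose radius does not depend on $d$. Theorem \ref{thm:reduction} completes the proof. \qed

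\subsection{Proof of Theorem \ref{thm:dichotomy}}

\paragraph{Part $(a)$.} By Lemma \ref{lem:noether}$(b)$, for large $N$ the only $T^{(N)}$-closed subspace is $\R^k$. Let $\mathsf y_c$ be the left endpoint of the $c$-th interval, and let $\mathsf y_c=0$ for the unbounded cell. If $\E y^2<\infty$, then $\ip{\mathsf y}{T^{(N)}(y)}\to y$ in $L^2$ as $N\to\infty$. Moreover,
\[
\big\|\ip{\mathsf y}{f}-\E[y|\bx]\big\|_2\le\|\mathsf y\|\,\big\|f-\E[T^{(N)}(y)|z]\big\|_2+\big\|\ip{\mathsf y}{T^{(N)}(y)}-y\big\|_2 .
\]
Choose $N$ to make the last term small. Then apply Theorem \ref{thm:main} with a small enough accuracy.

\paragraph{Part $(b)$.} Let $\mathcal L=\{V:\spn(W)\subseteq S\}$. Let $\mathcal M$ be the compact set of minimizers of $F$ on $\mathcal L$, and let $F_{\min}\le F(0)$ be the minimum value. Write $H(V)=\E\nabla^2L(V^\sT\bar z;y)$. On $\mathcal M$, optimality in $\beta$ gives $4H+\Omega\succeq0$. Hence $H+\Omega\succeq\frac34\lambda I$ on $\mathcal M$.

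Decompose any $\bV$ as the sum of $\iota(V_S)$, with $V_S\in\mathcal L$, and a weight matrix $\bW'$ whose columns are orthogonal to $\bTheta_*S$. Since $S$ is closed, the component of $\bx$ orthogonal to $\bTheta_*S$ has mean zero and identity covariance given $(y,P_Sz)$. A Taylor expansion of $L$ gives
\[
F_d(\bV)=F(V_S)+\tfrac12\Tr\big(\bW'(H(V_S)+\Omega)\bW'^\sT\big)+O(\|\bW'\|^3),
\]
uniformly in $d$. So there is $\rho\in(0,\eps]$, independent of $d$, such that
\[
F_d(\bV)\ge F(V_S)+\frac\lambda8\|\bW'\|^2\qquad\text{whenever }\dist(\bV,\iota(\mathcal M))\le\rho .
\]
If this distance equals $\rho$, then $\|\bW'\|\ge\rho/2$ or $\dist(V_S,\mathcal M)\ge\rho/2$. In both cases $F_d(\bV)\ge F_{\min}+c$ for a constant $c>0$.

Apply Lemma \ref{lem:unif} with accuracy $\min(c/3,\eps)$. The minimum of $\hF$ over the closed $\rho$-neighborhood of $\iota(\mathcal M)$ is then at most $F_{\min}+\eps$, and it is reached in the interior. The minimizer is a local minimizer of $\hF$ with $\|P_S^\perp\bTheta_*^\sT\bW\|\le\|\bW'\|\le\eps$. \qed

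\subsection{Proof of Proposition \ref{prop:plain}}

Take $\bar F=1+\frac12\|T(y)\|_2^2=1+F(0)$. This level bounds the initial risk when $\varsigma$ is small. Let $V$ be an SOSP of $F$ with $F\le\bar F$, and let $r=f-T(y)$. Then $\|r\|_2^2\le2\bar F$ and $\|V\|^2\le2\bar F/\lambda$. Constants in this proof do not depend on $\lambda$ or $M$.

Fix $c$ and a sign $\pm$. Among the $M$ corresponding neurons, two have norm at most $\rho:=\sqrt{2\bar F/(\lambda(M-1))}$. Let $b_0+v_1$ and $b_0+v_2$ be their preactivations. Move these two neurons in the directions $e$ and $-e$, where $e\in\R^{k+1}$ is a unit vector. The second-order condition reads
\[
\E\Big[\ip e{\bar z}^2\Big(\big(\sigma'(b_0+v_1)-\sigma'(b_0+v_2)\big)^2\pm r_c\big(\sigma''(b_0+v_1)+\sigma''(b_0+v_2)\big)\Big)\Big]+2\lambda\ge0 .
\]
The functions $\sigma'$ and $\sigma''$ are Lipschitz, and $\sigma''(b_0)\neq0$. Using both signs, we obtain
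\begin{equation}\label{eq:plain}
\big\|\E[r_c\,\bar z\bar z^\sT]\big\|_{\rm op}\le C(\lambda+\rho+\rho^2).
\end{equation}

Suppose that a unit vector $u\in\R^k$ is orthogonal to $\spn(W)$. Then $f$ does not depend on $\ip uz$, so $\E[f_c\ip uz]=0$ and $\E[f_c(zz^\sT-I)]u=0$. By \eqref{eq:plain},
\[
\sum_c\Big(\big|\E[T_c(y)\ip uz]\big|+\big\|\E[T_c(y)(zz^\sT-I)]u\big\|\Big)\le C(\lambda+\rho+\rho^2).
\]
By assumption, the left side is bounded below by a positive constant on the unit sphere. This is a contradiction if $\lambda$ is small and then $M$ is large. So $W$ has rank $k$ at every point of the compact set $\mathcal C$, and Theorem \ref{thm:reduction} gives \eqref{eq:goal2}. \qed

\end{document}
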